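# CYBERNETICS AND CONTROL THEORY

Claude

*Autonomous unpublished manuscript*

# ON PREDICTING AUTOMATA ALONG AN ARBITRARY INPUT SEQUENCE

**Abstract.** An unknown Mealy automaton with at most $k$ states, over fixed alphabets, reads a known infinite sequence $\omega$, and its output is predicted letter by letter. Barzdin' showed that $O(k\log k)$ errors always suffice, that some $\omega$ requires this many, and that $O(k)$ suffice for periodic $\omega$. We find the order of the optimal number of errors for every $\omega$. It is $k\log k$ whenever $\omega$ is not ultimately periodic, even for randomized predictors. It is $k\min(p,\log k)$ when $\omega$ has least eventual period $p$ and $k$ is at least the preperiod. The constants do not depend on $\omega$. For non-periodic, linearly recurrent sequences over a binary input alphabet, such as those of Thue–Morse and Fibonacci, the optimal expected number of errors is $(\frac12+o(1))k\log_2k$, asymptotically the largest possible for a binary input.

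Throughout, an **automaton** is a finite Mealy automaton with an initial state, input alphabet $X=\{0,\dots,a-1\}$ and output alphabet $Y=\{0,\dots,b-1\}$, where $a,b\ge2$ are fixed. It receives a sequence $\omega=x(0)x(1)\dots$ and is never reset. At **time** $t$ it is about to read $x(t)$. Factors of a word are written $w[s,t]$ or $w[s,t)$, with positions numbered from $0$. Let $p(\omega)$ be the least period of any tail of $\omega$, with $p(\omega)=\infty$ if no tail is periodic. Logarithms and the entropy $H$ are to base $2$.

A **strategy** $\Phi$ guesses each output letter after seeing the preceding ones. It may know $\omega$ and $k$, may toss coins, and need not be computable. Let $\Phi^*_\omega(k)$ be its largest expected number of errors over automata with at most $k$ states, and put $E_\omega(k)=\inf_\Phi\Phi^*_\omega(k)$. Let $N_\omega(k)$ be the number of output sequences that these automata produce on $\omega$. Thus $\log N_\omega(k)$ measures how much the simple experiment $\omega$ can reveal about a black box.

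The problem comes from Barzdin' [1]. He gave a strategy with $O(k\log k)$ errors, showed that there exists an $\omega$ on which this order is necessary, and noted the bound $C_pk$ for inputs of period $p$. For deterministic strategies and the worst input, the asymptotic value is $(a-1)k\log k$; see [2]. The same expression gives the VC dimension of automata [3]. In these lower bounds, as in the general theory of prediction on a known sequence of instances [4, 5], the inputs are chosen to be difficult. For an arbitrary prescribed input we know only of the trivial bound $E_\omega(k)\ge k/2$, given by a path with random outputs.

The purpose of this note is to show that the input need not be chosen: every sequence that is not ultimately periodic is as difficult as the worst one, up to a constant factor. This includes sequences with only $l+1$ factors of each length $l$, and sequences whose departures from periodicity are arbitrarily rare. The resulting gap between $k$ and $k\log k$ is an analogue for prediction of the Morse–Hedlund theorem [6], by which a sequence that is not ultimately periodic has at least $l+1$ factors of each length $l$. At the end we find the exact asymptotics for linearly recurrent binary inputs.

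We first recall the standard upper bounds (cf. [1, 7]):

$$2E_\omega(k)\le\log N_\omega(k)\le(a-1)k\log k+O(k).\tag{1}$$

Let $r_y$ be the fraction of the output sequences still possible that continue with $y$. Guess $y$ with probability at least $1+\frac12\log r_y$. This can be done, since any $j$ of these numbers sum to at most $j-\frac j2\log j\le1$. Adding the error probabilities gives the first inequality. The second follows from $N_\omega(k)\le\sum_{j\le k}(jb)^{aj}/(j-1)!$. Deterministic majority voting makes at most $\log N_\omega(k)$ errors. If $\omega$ has preperiod $t_0$ and period $p$, the pair (state, phase of the input) repeats by time $t_0+kp$, so $\log N_\omega(k)=O(t_0+kp)$.

**Theorem 1.** *There are $c>0$ and $k_0$, depending only on $a$, such that for every $\omega$ and every $k\ge k_0$*

$$E_\omega(k)\ge c\,k\min(p(\omega),\log k).$$

*Consequently $E_\omega(k)$ and $\log N_\omega(k)$ have order $k\log k$ if $\omega$ is not ultimately periodic. Otherwise they have order $k\min(p(\omega),\log k)$, provided $k$ is at least the preperiod. The constants depend only on $a$ and $b$.*

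The automata in the proof carry a register, to which their transitions apply random permutations. The same transitions are traversed with many different time shifts relative to the input. Lemmas 1 and 2 show that these shifts reveal independent information. Lemmas 3 and 4 extend this to inputs with long periodic stretches. Lemma 5 lets us tell the traversals apart with few states, so that they can be joined into a single run.

Fix integers $M,n,Z$ and positive integer weights $\gamma_0,\dots,\gamma_{M-1}$. Put $\Gamma=(a-1)\sum\gamma_\sigma$ and $q=2^nZ$. The **register** is a pair $(z,f)\in\mathbb Z_Z\times\{0,1\}^n$. A **mixer** works for $M$ steps. At step $\sigma$ the letter $x$ changes the register to

$$(z+x\gamma_\sigma,\ \pi_{\sigma,z,x}(f)),$$

where the $\pi_{\sigma,z,x}$ are independent uniform permutations of $\{0,1\}^n$. A **reader** outputs the bits of $f$ in $n$ steps, and a **delay** waits a fixed number of steps. Neither changes the register. Each step costs $q$ states, and all outputs outside readers are $0$.

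For $w\in X^M$ put $h_w(\sigma)=\sum_{i<\sigma}w_i\gamma_i$. Let $\Pi_{w,z}$ be the permutation applied to $f$ when the mixer reads $w$ starting from $z$. Words $w^1,\dots,w^r$ form an **exposed family** if there are a common sign $\pm$, steps $\sigma_i$ and real numbers $\zeta_i$ such that, for each $i$, the maximum over $j$ of $\pm h_{w^j}(\sigma_i)+\zeta_j$ is attained only at $j=i$. The use of highest edges to isolate paths goes back to the theory of one-relator groups; compare the stackings of [8].

**Lemma 1.** *For an exposed family, the permutations $\Pi_{w^i,z}$ with $1\le i\le r$ and $0\le z<Z-\Gamma$ are independent and uniform.*

*Proof.* Arrange the pairs $(i,z)$ in nondecreasing order of $\pm z-\zeta_i$. If $(j,z')$ precedes $(i,z)$, then $\pm(z'+h_{w^j}(\sigma_i))<\pm(z+h_{w^i}(\sigma_i))$. No reduction modulo $Z$ occurs. Hence the factor of $\Pi_{w^i,z}$ used at step $\sigma_i$ occurs once in this product and in no earlier one. ∎

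**Lemma 2.** *Let $4\mid L$, $M=2L$, $\gamma_\sigma=(4a)^{M-1-\sigma}$ and $2\le r\le L/1000$. Let $y$ be a word of length $L$ whose second half has no period $\le r$. For $0\le j\le L$ let $w^j\in X^M$ satisfy $w^j[j,j+L)=y$. Then some $r$ of the words $w^j$ form an exposed family.*

*Proof.* We use two opposite lexicographic orders, as is done in [9, 10].

**Step 1.** Consider triples $(w,\sigma,\tau)$ with $\sigma\le\tau<M$ and distinct values of $\tau$. Suppose that any two of them with $\tau<\tau'$ satisfy

$$w[\sigma,\tau]<w'[\sigma,\tau],\qquad w'[\sigma',\tau]\le w[\sigma',\tau],\tag{2}$$

where the second condition is void if $\sigma'>\tau$. Then their words form an exposed family. Indeed, choose $\zeta$ so that

$$h_w(\nu)+\zeta=-\sum_{i\ge\nu}w_i\gamma_i-\gamma_\tau/2 .$$

Positions after $\tau$ contribute less than $\gamma_\tau/4$ to any such sum, and $\gamma_{\tau'}\le\gamma_\tau/8$. So at $\sigma$ the value for $w$ exceeds that for $w'$ by at least $(1-\frac14-\frac12)\gamma_\tau$. At $\sigma'$ the value for $w'$ exceeds that for $w$ by at least $(\frac12-\frac14-\frac1{16})\gamma_\tau$. Replacing each letter $x$ by $a-1-x$ only changes the sign, so (2) may be used with the usual order on $X$ or with its reverse.

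**Step 2.** For either order put $S_t=y[t,L)\top$, $0\le t\le L$, where the symbol $\top$ exceeds all letters. Call $t$ a **record** if $S_t<S_{t'}$ for all $t'>t$. Both $L-1$ and $L$ are records.

Let $t<L$ be a record, and let $t-\delta$ be the previous record, or $-1$ if there is none. For $0<d<\delta$ we have $S_t<S_{t-d}$. This comparison is decided at a letter of $S_t$ other than $\top$. It is also decided within the first $d$ symbols, since otherwise removing them would give $S_{t+d}<S_t$.

Take $\mu$ with $\min(\delta,L-t)\le\mu\le L-t$, and at most $\delta$ consecutive integers $\sigma\in[t,t+L]$. The triples $(w^{\sigma-t},\sigma,\sigma+\mu-1)$ will be called a **group**. They satisfy (2): the first condition was just proved, and the second follows from $S_t<S_{t+d}$. If $\delta\ge r$ for some record, we are done. So assume that $\delta<r$ always, for both orders.

**Step 3.** An interval $[t,t+d)$ between consecutive records is a **gap**. It is **bad** if $S_t$ and $S_{t+d}$ agree in their first $2d$ symbols, and **good** otherwise.

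No position below $L/4$ lies in bad gaps of both orders. Suppose one does. Let $[t,t+d)$ be the longer of the two gaps, and let $t'$ be the right end of the other. Then $t<t'<t+2d$, so $S_{t'}<S_{t'+d}$ in the first order, with the same deciding pair of symbols as in $S_t<S_{t+d}$. Neither symbol is $\top$, for otherwise $y[t,L)$ would have period $d$. The inequality is therefore reversed in the second order, although $t'$ is a record for that order. This is a contradiction.

Hence for one order the good gaps meeting $[r,L/4)$ have total length at least $L/8-r/2$. Let their lengths, from left to right, be $\delta_1,\delta_2,\dots$, and their right ends $u_1,u_2,\dots$. Put $\Delta_i=\delta_1+\dots+\delta_i$. Discard the last index and all $i$ with $\delta_{i+1}>2\delta_i$. The remaining lengths sum to at least $\frac12(L/8-r/2)-r\ge60r$.

For the remaining indices, the intervals $(\Delta_i-10\delta_i,\Delta_i+10\delta_i)$ thus cover a set of measure at least $60r$. Choosing disjoint ones greedily, longest first, retains at least a third of this measure. So the chosen indices satisfy $\sum\delta_i\ge r$.

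For each chosen $i$ form the group with $t=u_i$, $\mu=4\delta_i$ and $0\le\sigma-(L+\Delta_i)/2<\delta_i$. The conditions of Step 2 hold because $\Delta_i\le u_i<L/4+r$. Take triples from groups $i<i'$ and put $\Delta=\Delta_{i'}-\Delta_i\ge10(\delta_i+\delta_{i'})$. Then

$$4\delta_i\le0.4\Delta\le\sigma'-\sigma\le0.6\Delta\le\Delta-\delta_{i+1}\le u_{i'}-u_{i+1}.$$

Thus $\sigma'>\tau$, and $w'[\sigma,\tau]=y[t',t'+4\delta_i)$ for some $t'\ge u_{i+1}$. Finally,

$$S_{u_i}\le S_{u_{i+1}-\delta_{i+1}}<S_{u_{i+1}}\le S_{t'},$$

and the middle comparison is decided within $2\delta_{i+1}\le4\delta_i$ symbols. This proves (2). ∎

Until the end of the proof of Theorem 1, let $k$ be large and let $m$ be an integer with $m_0\le m\le\varepsilon\log k$ and $m<p(\omega)$. Put

$$L=4000m,\qquad M=n=2L,\qquad B=20M .$$

Here $m_0$ is a large constant, and $\varepsilon=\varepsilon(a)$ is so small that $a^B\le k^{0.01}$. We use the weights of Lemma 2. An even $Z\ge2\Gamma$ will be chosen later. Implied constants depend only on $a$.

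A period is **short** if it is at most $m$. For short $p$, let $\ell(p)$ be the least multiple of $p$ that is at least $M$. We need two facts about periods.

(P1) If two factors with short periods overlap in at least $2m$ letters, they have the same least period, and so does their union. This follows from the Fine–Wilf theorem [11]: a word of length at least $p+p'$ with periods $p,p'$ has period $\gcd(p,p')$.

(P2) If a word $u$ has period $p$, its extension $ux$ by one letter does not, and $|u|\ge p+d$, then $ux$ does not have period $d$. To see this, compare $x$ with the letters $d$, $d+p$ and $p$ places before it.

We cut $\omega$ into **segments** $[g_i,g_{i+1})$, starting with $g_0=0$. Given $g=g_i$, let $e$ be the least position such that $\omega[g+3M,e]$ has no short period. It exists because $m<p(\omega)$. Call $\omega[g+3M,e)$ the **stretch** of the segment, let $p$ be its least period, and put $\ell=\ell(p)$.

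- If $e<g+6M$, the segment is **plain**, and $g_{i+1}=e+1+n$.
- Otherwise it is **looped**, and $g_{i+1}=g^*+n$, where $g^*$ is the least integer above $e$ congruent to $g+4M$ modulo $\ell$.

The **label** of a segment consists of its kind, the word $\omega[e-2M,e+2M]$, and the number $e-g$, reduced modulo $\ell$ in the looped case. There are at most $k^{0.01}$ labels. We have $g_{i+1}-g_i\ge4M$ and $e+M<g_{i+1}\le e+3M$. Given $g_i$, the label and $g_{i+1}$ depend only on $\omega[g_i+M,g_{i+1}+M)$. An **offset** is an integer $s\in[0,M)$.

**Lemma 3.** *For each label there is a device with $O(Mq)$ states, called a cell, which contains one mixer and ends with a reader. On any segment $i$ with this label, and for any offset $s$, a cell entered at time $g_i+s$ is left at time $g_{i+1}+s$ and transforms the register bijectively. The word read in the last pass through the mixer depends only on the label and $s$. As $s$ varies, these words include an exposed family of size $m$ in the plain case and $3m$ in the looped case. Earlier passes occur only in the looped case, and read words from a set of at most $m$ words determined by the label.*

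*Proof.* A plain cell is a delay of length $e-M+1-g$, a mixer and a reader.

A looped cell begins with a delay of length $4M$. It then performs **laps** of length $\ell$, each consisting of the same mixer and a delay of length $\ell-M$. For a lap beginning at time $t$ it computes

$$\sum_{j=0}^{\ell-1}\bigl(\varphi_j(x(t+j))-\varphi_j(x(t+j-p))\bigr)\pmod3,\tag{3}$$

with functions $\varphi_j:X\to\mathbb Z_3$ chosen below. Two counters modulo $3$ suffice, one for the current lap and one for the next. If the sum is $0$, another lap follows. If it is $1$, the reader follows. If it is $2$, a delay of length $\ell$ precedes the reader.

The sum vanishes on laps inside the stretch. On the lap containing $e$, put $j_0=e-t$. The terms with $j<j_0$ vanish, the term $j_0$ involves two different letters, and all letters involved belong to the label. By choosing $\varphi_{\ell-1},\dots,\varphi_0$ in this order, we can therefore prescribe the value of (3) separately for each $j_0$. Different offsets give different values of $j_0\equiv e-g-4M-s\pmod\ell$. The lap ends at time $g^*+s$ or $g^*+s-\ell$, and we prescribe $1$ or $2$ accordingly. This gives the required exit time.

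The counters depend only on the input, so the action on the register is bijective. Earlier passes read factors of the stretch, which has at most $p$ factors of length $M$.

Let $y$ consist of the $L$ letters ending at $e$. If its second half contains $\omega[g+3M,e]$, it has no short period. Otherwise, and always in the looped case, it has no period $\le4m$, by (P2). In a plain cell, every position of $e$ within the mixer is given by some offset. In a looped cell at most $\ell-M<m$ positions are missed. Apply Lemma 2 with $r=m$ and $r=4m$ respectively. ∎

A **chain** is a succession of cells with independent permutations. It can be traversed along any consecutive segments that have the corresponding labels. A traversal along given segments is specified by its **launch**, which consists of an offset and an initial value of the register.

We shall use Shearer's inequality [12] in the following form, which follows from the chain rule for entropy. If a random set $S$ of coordinates of a random vector $T$ is independent of $(T,U)$ and contains each coordinate with probability at least $\alpha$, then

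$$H(T_S\mid S,U)\ge\alpha H(T\mid U).\tag{4}$$

**Lemma 4.** *Let a chain be traversed $J\le Mq$ times, along fixed portions of $\omega$ with the appropriate labels, with independent uniform launches. Given the launches and the permutations of all earlier cells, the $J$ outputs of the reader of any one cell have entropy at least $\beta Jn$, where $\beta=10^{-5}$.*

*Proof.* Fix the earlier permutations. Let $T$ be the table of values $\Pi_{w,z}(f)$ for $w$ in the exposed family of Lemma 3, $0\le z<Z/2$ and all $f$. Let $U$ consist of all $\Pi_{w,z}$ for the words that can be read in earlier passes. For a plain cell $U$ is empty, and for a looped cell $H(U)\le mZ\log((2^n)!)$. In both cases Lemma 1 gives

$$H(T\mid U)\ge\tfrac12mZ\log((2^n)!)\ge\tfrac12mq(n-2).$$

In each launch, replace the initial register by the register at the start of the last pass. This substitution is a bijection, and it depends on the permutations of the cell only through $U$. So the new launches are independent, uniform and independent of these permutations. Given $U$, they carry the same information as the old ones.

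Each entry of $T$ is output in a given traversal with probability at least $1/(Mq)$, and hence in some traversal with probability at least $J/(2Mq)$. By (4), the entropy is at least $Jm(n-2)/(4M)\ge\beta Jn$. ∎

Next we describe a way of storing the input that ignores long periodic stretches. Start with the empty word and append input letters one by one. Whenever the last $B$ letters have a short period, erase the last $\ell(p)$ letters, where $p$ is their least period. The sequence of words so obtained, starting at time $g_i+s$, is the **trace** from $(i,s)$. Each word of a trace is determined by the previous word and the next letter.

**Lemma 5.** *a) Up to time $g_{i+\lambda}$, $\lambda\ge1$, the trace from $(i,s)$ contains $O(M\lambda)$ different words.*

*b) Its word at time $g_{i+\lambda}$ has length at least $(4\lambda-1)M$. Together with $s$, this word determines the labels of the segments $i,\dots,i+\lambda-2$.*

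*c) For fixed $i$, a word of length at least $B$ occurs in the traces of at most $M/m$ offsets.*

*Proof.* a) A segment has $O(M)$ letters outside its stretch. An erasure does not change the last $18M$ letters of the stored word. So, by (P1), after $2m$ letters of a stretch with least period $p$, every erasure within that stretch removes $\ell(p)$ letters. If the stretch continues, an erasure occurs within $B$ further steps. The erased letters are then appended again. No new erasure occurs until all of them are restored, because every prefix of a stored word was itself stored. Thus the trace cycles with period $\ell(p)$ until the stretch ends.

b) Perform the erasures successively in $\omega$ itself, recomputing the segments from $g_i$ onward. One erasure removes the last $\ell(p)$ letters of a factor on $[u,u+B)$ with least period $p$, where $u\ge g_i$. Take the first segment $j\ge i$ for which $e\ge u+M$. Then $g_j\le u+4M$, so its stretch begins by $u+7M$. This stretch either begins inside the factor or overlaps it in at least $M$ letters. In both cases it has least period $p$ and reaches the end of the factor, by (P1).

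The erasure therefore shortens a stretch of length at least $13M$ by $\ell(p)$. Segment $j$ remains looped and keeps its label. Later segments are shifted together with their letters. Earlier labels involve only positions before $u+5M$. So the final word runs from $g_i+s$ through $\lambda$ segments with unchanged labels. It contains all the letters on which the first $\lambda-1$ labels depend.

c) Suppose that $v$, $|v|\ge B$, occurs in traces starting at times $t$ and $t+d$, where $0<d\le m$. The first $18M$ letters are never erased, so $\omega[t,t+d+18M)$ has period $d$. Let $p$ be its least period, and let $e$ be the first position at which this period breaks.

Up to time $e$, the words of both traces have period $p$ and length below $B$, and their lengths are congruent to the elapsed times modulo $\ell(p)$. By (P2), the letter $x(e)$ is never erased. The length of the longest prefix of $v$ with period $p$ is thus congruent to both $e-t$ and $e-t-d$ modulo $\ell(p)$. This is impossible. Hence offsets producing $v$ differ by more than $m$. ∎

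We can now prove Theorem 1. We shall construct a random automaton with $O(k)$ states on which every strategy makes $\Omega(km)$ errors on average.

**Step 1. Dividing the input.** Let $MW(v)$ be the number of pairs $(i,s)$, $0\le i<2k$, whose trace contains $v$ by time $g_{i+M}$. Call $v$ **rare** if $|v|\ge B$ and $W(v)\le k^{0.9}$. By Lemma 5a, $\sum_vW(v)=O(kM^2)$. So at most $k^{0.11}$ words are not rare.

Let $\lambda(i)$ be the least $\lambda<M$ such that, for every $s$, the trace from $(i,s)$ contains a rare word by time $g_{i+\lambda}$. If there is none, put $\lambda(i)=M$. Divide the segments into consecutive **phrases**, the phrase beginning with segment $i$ having $\lambda(i)$ segments. A phrase of $M$ segments is **long**.

If $\lambda(i)\ge2$, then for some $s$ the word at time $g_{i+\lambda(i)-1}$ is not rare. By Lemma 5b, this word and $s$ determine all but the last two labels of the phrase. Phrases therefore have at most $k^{0.11}M^2k^{0.02}\le k^{0.15}$ different sequences of labels.

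Among the phrases meeting the first $k$ segments, those with numbers of one parity contain $G\ge k/2$ segments. Call them **working** phrases, and call the phrases of the other parity **idle**. An **excursion** is a working phrase together with the preceding idle phrase, if any. Its **type** records the labels of both phrases and whether the following idle phrase is long. There are $O(k^{0.3})$ types. Let $i_j$ be the first segment after excursion $j$. Call the excursion **ordinary** if the phrase beginning there is not long.

**Step 2. Choosing the size of the register.** Let $MW'(v)$ count the pairs $(j,s)$, with $j$ ordinary, such that the trace from $(i_j,s)$ contains $v$ by time $g_{i_j+\lambda(i_j)}$. Then $W'\le W$, and $\sum_vW'(v)=O(Mk)$ by Lemma 5a.

Put $\eta=\beta/20$. There are $\Omega(\log k)$ powers of two $q$ with $k^{0.9}\le\eta q^2\le k^{0.95}$. Summing a geometric series over them gives

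$$\sum_q\eta q^2\,\bigl|\{v:W'(v)>\eta q^2\}\bigr|\le2\sum_vW'(v)=O(k\log k).$$

So we can fix one of them for which

$$q^2\,\bigl|\{v:W'(v)>\eta q^2\}\bigr|=O(k).\tag{5}$$

Put $Z=q/2^n$. Since $q\ge k^{0.45}$ and $2^n\Gamma\le(8a)^M\le k^{0.01}$, the number $Z$ is even and at least $2\Gamma$.

**Step 3. Building the automaton.** Split the excursions of each type into batches of $\lfloor\eta mq\rfloor$, with at most one smaller batch. Give each batch its own chain, replacing the readers of the idle phrase by delays. A chain of $\lambda$ cells has $O(\lambda Mq)$ states. Full batches thus cost $O(1)$ states per segment served. The smaller batches cost $O(k^{0.3}M^2q)=o(k)$ altogether. The number of chains is $O(k/q+k^{0.3})$, which is less than $q^2$.

For each chain, put the $q$ final values of the register in bijection with $q$ **tags**. For a chain of ordinary excursions, the tags are the points of a line in one common plane $\mathbb F_q^2$, with different lines for different chains. Every other chain receives $q$ private tags.

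When excursion $j$ leaves its chain, at time $g_{i_j}+s$, the automaton retains only the tag and begins to compute the trace from $(i_j,s)$. It continues until it reaches a word $v$ with $|v|\ge B$ and, if the tag lies in the plane, $W'(v)\le\eta q^2$. The resulting pair (tag, $v$) is the **stop** of the excursion.

The stop is reached no earlier than $g_{i_j}+B$ and no later than the end of the following idle phrase. For ordinary excursions this holds because every rare word satisfies the stopping rule. For the others, the stop occurs within six segments, by Lemma 5b.

By (5) and $q^2a^B=o(k)$, there are $O(k)$ pairs with a tag in the plane that do not satisfy the stopping rule. For private tags we include as states only the pairs actually visited. There are $O(M)$ of these for each of the $O(k/M)$ excursions concerned.

Suppose the launches are such that all stops are different. Direct the transition that would produce the stop of excursion $j$ to the state that the traversal of excursion $j+1$ occupies at the same time. That traversal has already begun and has not yet read a letter in its working cells. No transition is redirected twice, and none is needed for another purpose, since the stopping rule depends only on the pair. Add an initial path for the first offset and a silent final state, and define unused transitions arbitrarily. We obtain an automaton with $O(k)$ states whose run on $\omega$ performs the working part of every excursion.

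**Step 4. Making the stops different.** Fix the permutations and choose independent uniform launches. The offset and the tag of an excursion are then independent and uniform, and its stopping word depends only on the offset. Let $P_j(v)$ be the probability that excursion $j$ stops at the word $v$. Lemma 5c gives $P_j(v)\le1/m$. This and the stopping rule yield

$$\sum_{j\text{ in one batch}}P_j(v)\le\eta q,\qquad\sum_{j\text{ ordinary}}P_j(v)\le\eta q^2.\tag{6}$$

Two tags coincide with probability $1/q$ within a batch, and with probability at most $1/q^2$ on different lines. So a given excursion shares its stop with another with probability at most $2\eta$.

Let $A$ be a set of ordinary excursions, and suppose that those $j\in A$ with $P_j(v)>0$ belong to $r$ chains. The corresponding lines cover at least $\frac12\min(rq,q^2)$ points. By (6), this is at least $\sum_{j\in A}P_j(v)/(2\eta)$. Summing over $v$, we see that $A$ has at least $|A|/(2\eta)$ possible stops. The same holds for private tags, where $r$ chains have $rq$ tags.

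By Hall's theorem, we can assign $1/(2\eta)=10^6$ possible stops to each excursion so that the assigned sets are disjoint. From each set choose a **reserve** stop uniformly, independently of the launches. Call an excursion **spoiled** if its stop equals the stop or the reserve of another excursion. This has probability at most $4\eta$. Change the launch of every spoiled excursion to one that leads to its reserve. All stops are now different.

**Step 5. Counting errors.** Let the permutations again be random, and let $\Lambda$ be the list of original launches. Let $R$ and $R'$ be the strings of $Gn$ bits produced by the working readers under the original and the corrected launches. Lemma 4 and the chain rule give $H(R\mid\Lambda)\ge\beta Gn$.

Let $V$ specify the spoiled excursions and their new offsets. Then $H(V)\le G\log(M+1)$ and $H(R\mid R',V)\le4\eta Gn$. If $m_0$ is large enough, it follows that

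$$H(R'\mid\Lambda,V)\ge H(R\mid\Lambda)-H(V)-H(R\mid R',V)\ge\tfrac12\beta Gn.\tag{7}$$

Given $\Lambda$ and $V$, the times at which the bits of $R'$ appear are known, and all other outputs are $0$. We may assume that a strategy guesses only $0$ or $1$. By Fano's inequality and concavity, the binary entropy of its average error probability on these bits is at least $\beta/2$. It therefore makes $\Omega(Gn)=\Omega(km)$ errors on average, and so on at least one of our automata.

To finish, decrease $k$ by a constant factor and take $m=\min(p(\omega)-1,\lfloor\varepsilon\log k\rfloor)$. If $p(\omega)\le m_0$, the trivial bound $k/2$ suffices. Theorem 1 is proved. ∎

If the exponents of the powers occurring in $\omega$ are bounded, all segments have length $O(\log k)$. The proof then shows that automata with $O(T/\log T)$ states force errors on a positive fraction of the first $T$ letters, with constants depending on that bound.

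We turn finally to the constant factor. A sequence is **linearly recurrent** if, for some integer $C$, each of its factors of length $l$ occurs in each of its factors of length $Cl$. Fixed points of primitive substitutions, including the Thue–Morse and Fibonacci sequences, have this property [13].

**Theorem 2.** *Let $a=2$, and let $\omega$ be linearly recurrent and not ultimately periodic. Then, as $k\to\infty$,*

$$E_\omega(k)=\bigl(\tfrac12+o(1)\bigr)k\log k,\qquad\log N_\omega(k)=(1+o(1))\,k\log k .$$

Thus both inequalities in (1) are asymptotically tight on each such input. The sequence $\omega$ has at most $Cl$ factors of length $l$. Also, no factor of length $Cd$ has period $d$. Otherwise $\omega$ would have at most $d$ factors of length $d$, contrary to the Morse–Hedlund theorem. We need mixers with more economical weights.

**Lemma 6.** *For such an $\omega$, every $\varepsilon>0$ and all large $M$, there are weights with $\Gamma\le2^{\varepsilon M}$ for which some $M$ factors of $\omega$ of length $M$ form an exposed family.*

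*Proof.* Fix a small $\delta>0$ and put $A(t)=\sum_{i\ge0}x(t+i)\theta^i$, where $\theta\in[1-2\delta,1-\delta]$ is to be chosen. For $0<d\le M$ we have $A(t+d)-A(t)=\theta^lF(\theta)$. Here $l<CM$, the power series $F$ has coefficients $0,\pm1$, and $F(0)=\pm1$. Its truncation $F_M$ to degree below $M$ is determined by $d$ and a factor of length $(C+2)M$. So only $O(M^2)$ truncations occur.

Each $F_M$ is bounded by $4/\delta$ in the disc of radius $1-\delta/4$. By Jensen's formula it has $O_\delta(1)$ zeros in the disc of radius $1-\delta/2$. Choose $\theta$ at distance at least $M^{-3}$ from all these zeros. Divide $F_M$ by the Blaschke product of its zeros in the smaller disc. The quotient $F^*$ has no zeros there, $|F^*|\le4/\delta$, and $|F^*(0)|\ge1$. Harnack's inequality for $\log(4/(\delta|F^*|))$ bounds $|F^*(\theta)|$ below by a positive constant depending on $\delta$. Hence $|F_M(\theta)|\ge M^{-O_\delta(1)}$. The omitted tail is at most $\theta^M/\delta$, so for large $M$

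$$|A(t+d)-A(t)|\ge\Delta:=\theta^{(C+1)M}\qquad(t\ge0,\ 0<d\le M).$$

By recurrence there is $t^*\ge M$ with $A(t^*)<\inf A+\Delta$. Then $A(t)\ge A(t^*)+\Delta$ for $0<|t-t^*|\le M$. For $0\le j,\sigma<M$ put

$$Q=\frac{2M}{\theta^M\Delta},\quad\gamma_\sigma=\lceil Q\theta^\sigma\rceil,\quad w^j=\omega[t^*-j,\,t^*-j+M),\quad\zeta_j=-QA(t^*-j).$$

The number $h_{w^j}(\sigma)+\zeta_j$ exceeds $-Q\theta^\sigma A(t^*-j+\sigma)$ by an amount in $[0,M)$. Its maximum over $j$ is therefore attained only at $j=\sigma$. Finally, $\Gamma=2^{O(C\delta M)}$, and it remains to take $\delta$ small. ∎

To prove Theorem 2, it suffices by (1) to bound $E_\omega(k)$ from below. Fix a small $\varepsilon>0$. Implied constants may now depend on $\varepsilon$ and $C$. Put $n=\lfloor(1-\varepsilon)\log k\rfloor$ and $M=\lceil n/\varepsilon\rceil$. By Lemma 6, choose the weights so that $Z=\lceil\Gamma/\varepsilon\rceil\le k^{\varepsilon/2}$. Then $q\le k^{1-\varepsilon/2}$. Put

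$$G=\Bigl\lfloor\frac{(1-\varepsilon)k}{(M+n)q}\Bigr\rfloor,\qquad D=M^2,\qquad J=\lceil2CMq\ln(1/\varepsilon)\rceil .$$

Take one chain of $G$ mixers, each followed by a reader. Traverse it $J$ times with independent uniform launches $\Lambda$, the offsets $s_j$ now ranging over $[0,D)$. Traversal $j=0,\dots,J-1$ starts at time $j\bigl(G(M+n)+(C+2)D\bigr)+s_j$.

After the chain, the automaton retains the register and stores the next $CD$ letters. These data form the stop. Different offsets give different words, since no factor of length $Cd$ has period $d$. So each traversal has $Dq$ equally likely stops. Treat the traversals in order. If a stop is already taken, which has probability at most $J/(Dq)=O(1/M)$, change the launch to obtain a free one. Join each stop to the start of the next traversal by a separate path. Including only visited states, all this adds $O(JD)=o(k)$ states. The total is at most $k$.

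In each mixer and each traversal, every word of the exposed family is read with probability at least $1/(2CM)$. Every value $\Pi_{w^j,z}(f)$ is therefore output in some traversal with probability at least $1-\varepsilon$. Define $R,R',V$ as in Step 5. Lemma 1 and (4), applied as in Lemma 4, give

$$H(R\mid\Lambda)\ge G(1-\varepsilon)M(Z-\Gamma)\log((2^n)!)\ge(1-6\varepsilon)k\log k$$

for large $k$. There are $GJ=O(k)$ readings. The corrections in (7) amount to at most $J\log(D+1)+O(GJn/M)=O(k)$. Hence $H(R'\mid\Lambda,V)\ge(1-7\varepsilon)k\log k$.

To convert this entropy into errors, identify $\{0,1\}^n$ linearly with $\mathbb F_{2^n}$. Let every reader output $\kappa f$ instead of $f$, where $\kappa$ is one uniform nonzero element, independent of everything else. For different $f$ and $f'$, the first $l$ bits of $\kappa f$ and $\kappa f'$ agree with probability at most $2^{-l}$. The leftover hash lemma [14] then says the following. If no value of $f$ has probability above $2^{-h}$, the pair formed by $\kappa$ and the first $l$ bits of $\kappa f$ is within total variation distance $2^{(l-h)/2}$ of uniform. Taking $l=\lfloor h-2\log n\rfloor$ when this is positive, we see that even a strategy knowing $\kappa$ makes at least $h/2-O(\log n)$ expected errors in this reading.

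Now let $P$ be the distribution of the next value $f$, given $\Lambda$, $V$ and the previous values. Reveal also $I=\min(\lfloor-\log P(f)\rfloor,2n)$. Given $I=i$, the preceding estimate applies with $h=i+\log\Pr(I=i)$. The mean of this quantity is $\mathbf EI-H(I)\ge H(P)-O(\log n)$. Summing over the readings gives

$$E_\omega(k)\ge\tfrac12H(R'\mid\Lambda,V)-O(k\log n)\ge\bigl(\tfrac12-4\varepsilon\bigr)k\log k$$

for large $k$. Theorem 2 is proved. ∎

The constant obtained in Theorem 1 is very small. We do not know whether the constant $\frac12$ of Theorem 2 holds for every binary sequence that is not ultimately periodic.

## CITED LITERATURE

1. Ya. M. Barzdin', On decoding automata in the absence of an upper bound on the number of states, *Dokl. Akad. Nauk SSSR* 190, 1970.
2. R. Freivalds, J. Bārzdiņš, K. Podnieks, Inductive inference of recursive functions: complexity bounds, *Baltic Computer Science*, Lecture Notes in Computer Science 502, 1991.
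3. Y. Ishigami, S. Tani, VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states, *Discrete Appl. Math.* 74, 1997.
4. S. Ben-David, E. Kushilevitz, Y. Mansour, Online learning versus offline learning, *Machine Learning* 29, 1997.
5. S. Hanneke, S. Moran, J. Shafer, A trichotomy for transductive online learning, arXiv:2311.06428, 2023.
6. M. Morse, G. A. Hedlund, Symbolic dynamics, *Amer. J. Math.* 60, 1938.
7. N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, M. K. Warmuth, How to use expert advice, *J. ACM* 44, 1997.
8. L. Louder, H. Wilton, Stackings and the W-cycles conjecture, arXiv:1410.2540, 2014.
9. M. Crochemore, D. Perrin, Two-way string-matching, *J. ACM* 38, 1991.
10. H. Bannai, T. I, S. Inenaga, Y. Nakashima, M. Takeda, K. Tsuruta, The "runs" theorem, *SIAM J. Comput.* 46, 2017.
11. N. J. Fine, H. S. Wilf, Uniqueness theorems for periodic functions, *Proc. Amer. Math. Soc.* 16, 1965.
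12. F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer, Some intersection theorems for ordered sets and graphs, *J. Combin. Theory Ser. A* 43, 1986.
13. F. Durand, B. Host, C. Skau, Substitutional dynamical systems, Bratteli diagrams and dimension groups, *Ergodic Theory Dynam. Systems* 19, 1999.
14. J. Håstad, R. Impagliazzo, L. A. Levin, M. Luby, A pseudorandom generator from any one-way function, *SIAM J. Comput.* 28, 1999.
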